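# LINEAR PROGRAMMING AND MULTICHAIN MARKOV DECISION PROCESSES ON BOREL SPACES

Claude

*Autonomous unpublished manuscript*

We consider Markov decision processes with Borel state and action spaces, bounded rewards, a given initial distribution and an arbitrary chain structure. We give one infinite linear program each of whose feasible solutions yields a stationary policy with average reward at least the objective value. The policy can be made pure with arbitrarily small loss, and without loss if the transition probabilities have densities with respect to a common σ-finite measure. Under compactness and continuity conditions on the actions, and if no reward escapes to infinity, the value of the program is the optimal average reward, and the program has an optimal solution exactly when an average optimal policy exists.
(DYNAMIC PROGRAMMING–MARKOV, INFINITE STATE; PROGRAMMING–INFINITE DIMENSIONAL)

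## 1. Introduction

Manne [18] expressed the average reward problem of a finite ergodic Markov decision chain as a linear program. For several ergodic classes, Denardo and Fox [7] studied a program with two sets of variables, $x$ and $y$. Hordijk and Kallenberg [13, Theorem 7] proved that this single program suffices: an extreme optimal solution determines a pure and stationary average optimal policy. Their proof uses finiteness twice. Complementary slackness requires an optimal pair of superharmonic functions, and transience is deduced from the linear independence of basic columns.

Hordijk and Lasserre [14] carried the program over to countable spaces. They give sufficient conditions for solvability and for the absence of a duality gap, obtain a possibly randomized optimal policy, and also investigate pure policies. Hernández-Lerma and González-Hernández [11] give conditions for solvability and strong duality on Borel spaces. For compact continuous models, Avrachenkov, Gaitsgory and Gamertsfelder [1] show that the program and its dual bound the limits of the optimal values from the two sides. Renault and Venel [22] characterize the value in compact nonexpansive models. Programs in $x$ alone, as in [12] and [23], optimize over the initial distribution as well, and thus answer a different question.

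Two obstacles appear already in countable models. If $y$ must be a finite measure, the program can be infeasible for an uncontrolled positive recurrent chain. Moreover, the rule of [13], applied to an extreme optimal solution, can produce a policy which is not optimal.

We overcome the first obstacle by replacing $y$ with an increasing sequence. Limiting relaxations of the second constraint also occur in [1]; monotonicity is what ties solvability to the existence of an optimal policy. We overcome the second by a construction which applies to every feasible solution and needs no solution of a dual problem. Under the assumptions stated in §2, it follows that one program delivers a pure and stationary optimal policy whenever an optimal policy of any kind exists. Existence cannot be taken for granted, even with finitely many states and compact action sets (Bather [3]). In that case pure and stationary $\varepsilon$-optimal policies were obtained by Chitashvili [6] and Feinberg [8]. Unbounded rewards, which part of the literature allows, are not treated here.

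The model and the results are described in §2. Auxiliary theorems are collected in §3.1. In §3.2 we pass from feasible solutions to policies, and in §3.3 from policies to feasible solutions.

## 2. Preliminaries

### 2.1 *The Model*

The *state space* $E$ and the *action space* $A$ are Borel subsets of Polish spaces. The set $K=\{(s,a)\mid a\in A(s)\}$ of admissible pairs is Borel and contains the graph of a Borel map. The *transition probability* $p(\cdot\mid s,a)$ and the *reward* $r(s,a)$ are Borel. Rewards are bounded, and normalized so that $0\le r\le1$. An *initial distribution* $\beta$ is given.

A *policy* $R$ is a sequence of Borel decision rules, possibly randomized and history dependent. A *stationary* policy $\pi^\infty$ always uses the same kernel $\pi(da\mid s)$. A *pure and stationary* policy $f^\infty$ always takes action $f(s)$ in state $s$. With $X_t$ and $Y_t$ the state and action at time $t$, put

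$$\phi(s,R)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf E_s^R\,r(X_t,Y_t),\qquad \phi(\beta,R)=\int\phi(s,R)\,\beta(ds),\qquad \Phi=\sup_R\phi(\beta,R).$$

We call $R$ *average optimal* if $\phi(\beta,R)=\Phi$. A policy may depend on the initial state, so this means that for every $R'$ we have $\phi(\cdot,R)\ge\phi(\cdot,R')$ $\beta$-a.e. If $E$ is countable and $\beta$ is strictly positive, it is optimality in every state, as in [13].

We write $\mu(v)=\int v\,d\mu$ and $pv(s,a)=\int v\,dp(\cdot\mid s,a)$. For a measure $x$ on $K$, its marginal on $E$ is $\hat x$, and $xp=\int p(\cdot\mid s,a)\,dx$. For $B\subset E$, the integral $\int_B r\,dx$ extends over the pairs with $s\in B$. All sets and functions are Borel.

The following assumptions are in force only where they are named.

**(I)** For each $s$, the set $A(s)$ is compact, $r(s,\cdot)$ is upper semicontinuous, and $p(B\mid s,\cdot)$ is continuous for every $B$.

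**(II)** No reward escapes: for every policy $R$ and all sets $B_k\downarrow\emptyset$,
$$\lim_{k\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbf E_\beta^R\big[r(X_t,Y_t);\,X_t\in B_k\big]=0.$$

**(III)** There is a σ-finite measure $\nu$ with $p(\cdot\mid s,a)\ll\nu$ for all $(s,a)\in K$.

Conditioning on the previous step shows that (II) follows from

**(II\*)** There is $\bar r:E\to[0,1]$ with $r(s,a)\le\bar r(s)$ such that $\sup_K p(\bar r1_{B_k})\to0$ whenever $B_k\downarrow\emptyset$.

Both (II\*) and (III) hold if $p(\cdot\mid s,a)\le\nu$ for a σ-finite $\nu$ with $\nu(\bar r>\eta)<\infty$ for all $\eta>0$, because then $p(\bar r1_{B_k})\le\eta+\nu(B_k\cap\{\bar r>\eta\})$. This covers:

- all models with finitely many states;
- countable models whose rewards vanish at infinity, uniformly in the action;
- models in $\mathbf R^d$ with uniformly bounded transition densities, if $E$ is bounded or the rewards vanish at infinity in the same sense.

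Both also hold if $K$ is compact and every $p(B\mid\cdot)$ is continuous on $K$. For (II\*) use Dini's theorem, and for (III) mix the transition probabilities over a dense sequence in $K$. No recurrence or communication condition is imposed in any of these classes.

### 2.2 *Summary of the Results*

The variables of our program are finite nonnegative measures $x,y_1,y_2,\dots$ on $K$ and $z_1,z_2,\dots$ on $E$, and a number $\zeta\ge0$:

$$\begin{aligned}
\text{maximize}\quad & J=x(r)-\zeta\\
\text{subject to}\quad & \hat x-xp=0, &&&&(1)\\
&\hat x+\hat y_n-y_np\le\beta+z_n, && n\ge1, &&(2)\\
&y_n\le y_{n+1},\qquad z_n(E)\le\zeta+1/n, && n\ge1. &&(3)
\end{aligned}$$

The zero solution is feasible. The *classical program* has constraints (1) and $\hat x+\hat y-yp=\beta$ with $y$ finite. Each of its feasible solutions is feasible here, with $y_n=y$, $z_n=0$ and $\zeta=0$.

Any triple $(x,y,z)$ satisfying (1) and (2) gives a feasible solution with constant sequences and objective $x(r)-z(E)$. Such triples approach the value of the program, so the sequences matter only for its attainment.

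We prove the following.

(i) In every model, a feasible solution yields a stationary policy with average reward at least $J$, and a pure and stationary one with average reward at least $J-\varepsilon$. Under (III) we may take $\varepsilon=0$ (Theorem 6).

(ii) Under (I), the value of the program is the supremum, over all policies, of the part of the average reward which does not escape (Theorem 7).

(iii) Under (I) and (II), the value is $\Phi$, and it is attained if and only if an average optimal policy exists. If (III) also holds, every optimal solution yields a pure and stationary average optimal policy (Theorem 8).

(iv) Under (I) and (II\*), there is no gap with the program in bounded superharmonic pairs (Theorem 9).

## 3. Average Expected Reward

### 3.1 *Auxiliary Theorems*

THEOREM 1 (BLACKWELL AND RYLL-NARDZEWSKI [4]; see [15, Corollary 18.7]). *Let $\sigma(da\mid s)$ be a stochastic kernel, $D\subset E$ and $\Gamma\subset K$. If $\sigma(\{a\mid(s,a)\in\Gamma\}\mid s)>0$ for all $s\in D$, then there is a Borel map $f$ on $D$ with graph in $\Gamma$.*

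We say that $f$ is *selected from* $\sigma$. In particular, we can select an action at which a given $\sigma(\cdot\mid s)$-integrable function is at least its mean. We can simultaneously impose countably many conditions which hold $\sigma(\cdot\mid s)$-a.e.

THEOREM 2 (ERGODIC THEOREM; see [17]). *Let $\mu$ be a finite invariant measure of a Markov kernel $P$. For bounded $v$, the averages $T^{-1}\sum_{t=0}^{T-1}P^tv$ converge $\mu$-a.e. to a function $v^*$ with $Pv^*=v^*$ $\mu$-a.e.*

By bounded convergence, $\rho(v)=\rho(v^*)$ for every finite invariant $\rho\ll\mu$. Furthermore, if $v$ is bounded and $Pv=v$ a.e., then $\iint(v(s')-v(s))^2P(ds'\mid s)\,\mu(ds)=0$. Hence

$$P(\{v=v(s)\}\mid s)=1\quad\text{for }\mu\text{-a.e. }s.\tag{4}$$

THEOREM 3 (see [19, Proposition 4.2.2 and Theorem 5.2.2]). *Let $\mu$ be an invariant probability of $P$ on a Borel space. Suppose that each set of positive $\mu$-measure is reached from each state with positive probability. Then there are a set $C$ with $\mu(C)>0$, an integer $n\ge1$ and a nonzero measure $m$ such that $P^n(\cdot\mid s)\ge m$ for $s\in C$.*

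Let $x$ satisfy (1). Write $\mu=\hat x$ and $x(ds,da)=\mu(ds)\pi(da\mid s)$. Let $P$ and $r_\pi$ be the transition kernel and one-step reward of $\pi$, and put $g=\phi(\cdot,\pi^\infty)$. Then $\mu P=\mu$, $g=r_\pi^*$ a.e., and $\mu(g)=x(r)$.

A set $G$ is a *carrier* if $\mu(E\setminus G)=0$. It is *closed* if $P(G\mid s)=1$ for all $s\in G$. Every carrier $G_0$ contains a closed carrier, namely $\bigcap_jG_j$ with $G_{j+1}=\{s\in G_j\mid P(G_j\mid s)=1\}$.

THEOREM 4. *Every carrier contains a closed carrier $G$ with the following property. For each $\varepsilon>0$ one can select $f_0$ from $\pi$ on $G$ so that*

$$p(G\cap\{g=g(s)\}\mid s,f_0(s))=1,\qquad\phi(s,f_0^\infty)\ge g(s)-\varepsilon,\qquad s\in G.\tag{5}$$

*Under* (III) *this also holds with $\varepsilon=0$.*

REMARK. The first part of the proof is the classical argument for Hopf's maximal lemma and the filling scheme [17]. The second uses the potential kernel of Nummelin [20], applied to the resolvent as in Glynn and Meyn [10].

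PROOF. We use the following observation twice. Suppose that $f$ keeps the process in a set on which $u$ is finite and bounded above, and that $r+pu\ge\lambda+u$ there under $f$, with $\lambda$ constant. Summation bounds the expected $T$-step reward from below by $T\lambda+u(s)-\sup u$. Thus $\phi(s,f^\infty)\ge\lambda$.

*The case $\varepsilon>0$.* Put $q=g-\varepsilon-r_\pi$, $w_0=0$ and $w_{n+1}=(q+Pw_n)^+$. These bounded functions increase to a function $w$ with $w=(q+Pw)^+$. Let $N=\{w=\infty\}$. Outside $N$ we have $Pw<\infty$. Hence $P1_N\le1_N$, with equality a.e. by invariance, and the restriction of $\mu$ to $N$ is invariant.

Integrating $w_n\le q1_{\{w_n>0\}}+Pw_n$ over $N$ gives $\int_{N\cap\{w_n>0\}}q\,d\mu\ge0$. In the limit,
$$0\le\int_Nq\,d\mu=-\varepsilon\mu(N).$$
So $w$ is finite a.e.

Inside the given carrier choose a closed carrier $G$ on which (4) holds for $g$, and on which $w$ is finite for each of $\varepsilon=1,1/2,1/3,\dots$. For each such $\varepsilon$ we have $r_\pi-Pw\ge g-\varepsilon-w$ on $G$. Select $f_0$ satisfying the first part of (5) and $r-pw\ge g-\varepsilon-w$. The observation, applied with $u=-w$ on each level set of $g$, gives the second part of (5).

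*Reduction under* (III). We have $\mu=\mu P\ll\nu$. The set $\{d\mu/d\nu=0\}$ is $\mu$-null, hence $P(\cdot\mid s)$-null for a.e. $s$. Therefore $P(\cdot\mid s)\ll\mu$ for a.e. $s$.

Consider the σ-field of sets $B$ with $P1_B=1_B$ a.e. It is purely atomic. Otherwise its nonatomic part could be partitioned, for every $j$, into finitely many such sets of measure less than $1/j$. For almost every $s$ in that part, $P(\cdot\mid s)$ would be concentrated on the cell of $s$ in every partition, and hence on a $\mu$-null set.

We treat the countably many atoms separately and finally take the union of the sets obtained. We may thus assume that $\mu$ is a probability and, by (4), that $v^*=\mu(v)$ a.e. for all bounded $v$. Restrict the state space to a closed carrier, inside the given one, on which $g$ is constant and $P(\cdot\mid s)\ll\mu$. A set of positive measure is reached from almost every state by Theorem 2, and therefore from every state. So Theorem 3 applies.

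*Potentials.* Let $\Lambda=\sum_{n\ge0}2^{-n-1}P^n$, so that $P\Lambda=\Lambda P=2\Lambda-I$. After rescaling $m$, the kernel
$$\Lambda_0(\cdot\mid s)=\Lambda(\cdot\mid s)-1_C(s)m$$
is nonnegative. Put $U=\sum_{n\ge0}\Lambda_0^n$, $H=\Lambda U$ and $\rho=mU$.

Iterating $\mu=\mu(C)m+\mu\Lambda_0$ gives $\rho\le\mu/\mu(C)$. Also $\rho=\rho\Lambda+(1-\rho(C))m$, and comparison of total masses gives $\rho(C)=1$. Thus $\rho$ is invariant for $\Lambda$, and hence for $P$. By the consequence of Theorem 2 noted above, $\rho=\mu/\mu(C)$.

Let $c\ge0$ be $\mu$-integrable. From $Uc=c+\Lambda_0Uc$ we obtain
$$Hc+c=Uc+\frac{\mu(c)}{\mu(C)}1_C.$$
The set $\{Uc<\infty\}$ is nonempty because $m(Uc)<\infty$. It is closed because $\Lambda Uc$ is finite on it. Its complement cannot be reached from it, so it is a carrier. Using $PH=2H-U$, we find on this set

$$PHc=Hc-c+\frac{\mu(c)}{\mu(C)}1_C.\tag{6}$$

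Moreover, stopping the killed chain $\Lambda_0$ at its first visit to $B$ shows that

$$B\subset\{U1\le n\}\quad\text{implies}\quad U1_B\le n\ \text{ and }\ H1_B\le n\ \text{ everywhere}.\tag{7}$$

Choose increasing $n_k$ with $\mu(U1>n_k)\le2^{-k}$, and from now on let $c=1+\sum_{k\ge1}1_{\{U1>n_k\}}$. Put $F=\{Uc<\infty\}$, $L=Hc$, $b=\mu(c)/\mu(C)$ and $h=Hr_\pi-gH1$. Since $1\le1_{\{U1\le n_k\}}+c/k$, relations (6) and (7) give on $F$

$$r_\pi+Ph=g+h,\qquad PL\le L+b,\qquad|h|\le H1\le n_k+L/k\quad(k\ge1).\tag{8}$$

For $s\in F$ we consider only actions with $p(F\mid s,a)=1$ and $pL(s,a)<\infty$; these have $\pi$-probability one. The function $\Delta=r+ph-h-g$ has $\pi$-mean zero in each state of $F$. There are two cases.

*Suppose that $\Delta=0$ $x$-a.e.* Take a closed carrier $G\subset F$ in each state of which $\Delta=0$ $\pi$-a.e. Select $f_0$ with $p(G\mid s,f_0(s))=1$, $\Delta=0$ and $pL\le L+b$. By (8), the expected $T$-step reward is
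$$Tg+h(s)-\mathbf E_sh(X_{T+1})\ge Tg+h(s)-n_k-\frac{L(s)+bT}{k}.$$
Hence $\phi(s,f_0^\infty)\ge g-b/k$ for every $k$.

*Suppose otherwise.* Then for some $n$ there is a set $B\subset F\cap\{U1\le n\}$ with $\mu(B)>0$, in each state of which the actions satisfying $\Delta\ge1/n$ and $pL\le n$ have positive $\pi$-probability. Put
$$\kappa=\frac{\mu(c)}{\mu(B)},\qquad W=L-\kappa H1_B,\qquad\delta=\frac1{n(1+n+\kappa n)}.$$
By (6) and (7), $PW=W-c+\kappa1_B$ and $L-\kappa n\le W\le L$. On $B$, the actions just described satisfy
$$\Delta-\delta(pW-W)\ge1/n-\delta(n+\kappa n)=\delta.$$
On $F\setminus B$ the left side has $\pi$-mean $\delta c\ge\delta$. So on $G=F$ we can select $f_0$ with $r+pu\ge g+\delta+u$, where $u=h-\delta W$. Taking $k\ge1/\delta$ in (8) shows that $u$ is bounded above. The opening observation gives $\phi(s,f_0^\infty)\ge g+\delta$. Q.E.D.

We turn to the transient behavior. For a decision kernel $\sigma$ and a bounded function $v$, let $Mv(s)$ be the $\sigma(\cdot\mid s)$-essential supremum of $pv(s,\cdot)$. This function is Borel, since $Mv(s)>c$ if and only if $\sigma(pv>c\mid s)>0$. The operator $M$ is monotone. It commutes with the addition of constants and with bounded increasing limits.

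DEFINITION. Let $D\subset E$, $\gamma:E\to[0,1]$ and $\delta\ge0$. Put $v_0=\gamma$, and
$$v_{j+1}=\max(\gamma,Mv_j-\delta)\ \text{ on }D,\qquad v_{j+1}=\gamma\ \text{ outside }D.$$
Let $V_\delta$ be the increasing limit. We call $V=V_0$ the *value* of $(\sigma,D,\gamma)$.

Then $V_\delta=\max(\gamma,MV_\delta-\delta)$ on $D$. The value $V$ is the smallest bounded function with $v\ge\gamma$ on $E$ and $v\ge Mv$ on $D$. Finally, $V_\delta\uparrow V$ as $\delta\downarrow0$, because the $j$th iterates differ by at most $j\delta$.

THEOREM 5. *Suppose that $\gamma=0$ on $D$, and that in every state of $D$ we have $pV=V$ for $\sigma$-almost every action. Let $\tau$ be the first time at which the state is outside $D$. Then one can select $f$ from $\sigma$ on $D$ so that*
$$\mathbf E_\beta^f[\gamma(X_\tau);\,\tau<\infty]\ge\beta(V).$$

PROOF. We fix actions on larger and larger sets, a device due to Ornstein [21] and, for Borel spaces, Frid [9].

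Let $\delta>0$ and $S=\{s\in D\mid2V_\delta(s)>V(s)\}$. On $S$ we have $V_\delta>0$, and so $MV_\delta=V_\delta+\delta$. Select $f$ on $S$ with
$$pV=V,\qquad pV_\delta\ge V_\delta+\delta/2.$$
Consider any policy which uses $f$ on $S$. Since $V_\delta$ is bounded, the process leaves $S$ in finite expected time. Until then $2V_\delta-V$ is a bounded submartingale along the process. This function is nonpositive on $D\setminus S$ and equals $\gamma$ outside $D$. Hence

$$\mathbf E_s[\gamma(X_\tau);\,\tau<\infty]\ge2V_\delta(s)-V(s),\qquad s\in E.\tag{9}$$

Let $\sigma'$ use $f$ on $S$ and $\sigma$ elsewhere, with operator $M'$ and value $V'$. We claim that $V'=V$. Since $M'V=V$ on $D$, we have $V'\le V$.

Next, $V'\ge V_\delta$. Suppose instead that $d=\sup(V_\delta-V')>0$. Any state with $V_\delta>V'$ lies in $D$ and has $V_\delta>\gamma$. In such a state
$$V_\delta\le M'V_\delta-\delta/2\le V'+d-\delta/2,$$
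contrary to the definition of $d$.

Consequently $v=\min(2V',V)$ equals $V$ on $S$, where therefore $Mv\le MV=v$. On $D\setminus S$ we have $M=M'$, so $Mv\le v$ there too. Since $v\ge\gamma$, minimality of $V$ gives $V\le2V'$.

Now $v'=2V'-V$ is nonnegative and equals $\gamma$ outside $D$. On $D$ it satisfies $M'v'\le v'$, because $pV=V$ $\sigma'$-a.e. Minimality of $V'$ gives $V'\le2V'-V$, which proves the claim.

Thus $\sigma'$ satisfies the hypothesis with the same value $V$, and the construction can be repeated. Later selections preserve the actions already fixed. At step $k$ choose $\delta$ so that the current $V_\delta$ has $\beta(V_\delta)\ge\beta(V)-1/k$. In states which are never fixed, select from $\sigma$ arbitrarily. By (9), the resulting $f$ earns at least $\beta(V)-2/k$ for every $k$. Q.E.D.

### 3.2 *Linear Programming*

Fix a feasible solution of (1)–(3) with objective $J$. Define $\mu$, $\pi$ and $g$ from $x$ as in §3.1. Define $y$ and $\sigma$ by
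$$y=\sum_{n\ge1}\frac{2^{-n}y_n}{1+y_n(K)},\qquad y(ds,da)=\hat y(ds)\,\sigma(da\mid s).$$

THEOREM 6. *From the kernels $\pi$ and $\sigma$ one obtains:*

a. *a stationary policy $R$ with $\phi(\beta,R)\ge J$;*

b. *for every $\varepsilon>0$, a pure and stationary policy with $\phi(\beta,f^\infty)\ge J-\varepsilon$;*

c. *under* (III), *a pure and stationary policy with $\phi(\beta,f^\infty)\ge J$.*

*If $J=\Phi$, the policies in* b *and* c *are selected from $\pi$ on a closed carrier of $\hat x$, and from $\sigma$ outside it.*

REMARK. Suppose that $J=\Phi$ and that $E$ and $A$ are countable. The carrier can then be taken to be $\{s\mid\hat x(s)>0\}$. There the optimal policy takes an action with a positive $x$-variable. Elsewhere it takes an action with a positive $y$-variable, if there is one. This is the form of the policy in [13], but the solution need not be extreme.

PROOF. We compare $J$ with the value of a stopping problem. Proposition 1 shows that this value is at least $J$, and takes the place of complementary slackness. Proposition 2 handles strict inequality, and Proposition 3 handles equality.

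PROPOSITION 1. *Let $v:E\to[0,1]$ satisfy $v\ge Mv$ everywhere and $v\ge g$ $\mu$-a.e. Then $\beta(v)\ge J$. If equality holds, then $v=g$ $\mu$-a.e., $pv=v$ $y$-a.e., and every $(\mu+\hat y)$-null subset of $\{v>0\}$ is $(\beta+yp)$-null.*

PROOF. Let $\xi_n=\beta+z_n+y_np-\mu-\hat y_n$, which is nonnegative by (2). Since $\mu(g)=x(r)$,
$$\mu(v-g)+y_n(v-pv)+\xi_n(v)+z_n(1-v)=\beta(v)-x(r)+z_n(E)\le\beta(v)-J+1/n.$$
All four terms on the left are nonnegative. Hence $\beta(v)\ge J$.

In case of equality each term is at most $1/n$. The first does not depend on $n$, and the second is nondecreasing in $n$ by (3). So both vanish. If $N\subset\{v>0\}$ is $(\mu+\hat y)$-null, then for all $n\ge k$,
$$\int_Nv\,d(\beta+y_kp)\le\xi_n(v)\le1/n.$$
This gives the last assertion.

Now take $G$ from Theorem 4. Put $\gamma=g1_G$, and let $V$ be the value of $(\sigma,E,\gamma)$. By Proposition 1, $\beta(V)\ge J$.

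PROPOSITION 2. *If $\beta(V)>J$, there is a pure and stationary policy with $\phi(\beta,f^\infty)>J$.*

PROOF. Choose $\delta,\varepsilon>0$ with $\beta(V_\delta)-\varepsilon>J$. Take $f_0$ as in (5), and extend it outside $G$ by any selection from $\sigma$. In every state,
$$p\gamma(s,f_0(s))\ge\gamma(s),\qquad\phi(s,f_0^\infty)\ge\gamma(s)-\varepsilon.$$
On $S=\{V_\delta>\gamma\}$ select $f$ from $\sigma$ with $pV_\delta\ge V_\delta+\delta/2$. Outside $S$ put $f=f_0$; there $pV_\delta\ge p\gamma\ge\gamma=V_\delta$.

Under $f^\infty$, therefore, $V_\delta(X_t)$ is a submartingale, and $\sum_t\mathbf P_s(X_t\in S)\le2/\delta$. Hence
$$\eta_j=\mathbf P_s(X_t\in S\text{ for some }t\ge j)\to0.$$
The process can be coupled with the one which switches to $f_0^\infty$ at time $j$, so that the two differ with probability at most $\eta_j$. By Fatou's lemma,
$$\phi(s,f^\infty)\ge\mathbf E_s\phi(X_j,f_0^\infty)-\eta_j\ge\mathbf E_s\gamma(X_j)-\varepsilon-\eta_j\ge V_\delta(s)-\varepsilon-2\eta_j.$$
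Let $j\to\infty$ and integrate with respect to $\beta$.

PROPOSITION 3. *Suppose that $\beta(V)=J$. After replacing $G$ by a smaller set with the properties in Theorem 4, one can select $f$ from $\sigma$ outside $G$ so that the entrance time $\tau_G$ satisfies*
$$\mathbf E_\beta^f[g(X_{\tau_G});\,\tau_G<\infty]\ge J.$$

PROOF. By Proposition 1, $G\cap\{V=g\}$ is a carrier. Choose the new $G$ inside it by Theorem 4, and redefine $\gamma$ and $V$ accordingly. The value does not increase, and Proposition 1 still applies. So we still have $\beta(V)=J$, and now $V=g$ everywhere on $G$.

Let $Q$ be the transition kernel of $\sigma$, and let $D_0=\{V>0\}\setminus G$. Define
$$N_0=\{s\in D_0\mid\sigma(pV\ne V\mid s)>0\},\qquad N_{j+1}=N_j\cup\{s\in D_0\mid Q(N_j\mid s)>0\}.$$
We have $\mu(D_0)=0$, and $\hat y(N_0)=0$ by Proposition 1. If $\hat y(N_j)=0$, the same proposition gives $\beta(N_j)=0$ and $\hat yQ(N_j)=0$, whence $\hat y(N_{j+1})=0$. Thus $N=\bigcup_jN_j$ is $\beta$-null. In each state of $D=D_0\setminus N$, $\sigma$-almost every action satisfies

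$$pV=V,\qquad p(N\mid s,a)=0.\tag{10}$$

Let $V^D\le V$ be the value of $(\sigma,D,\gamma)$. Let $v$ equal $V$ on $N$ and $V^D$ elsewhere, so that $\gamma\le v\le V$. Outside $D$ we have $v=V\ge MV\ge Mv$. On $D$, (10) gives $Mv=MV^D\le v$. By minimality $v=V$; that is, $V^D=V$ outside $N$.

Hence $\beta(V^D)=J$, and by (10) Theorem 5 applies to $(\sigma,D,\gamma)$. Since $\gamma=g1_G$, it provides the required $f$ on $D$. On the remaining states outside $G$, select from $\sigma$ arbitrarily.

We can now complete the proof of Theorem 6. If $\beta(V)>J$, Proposition 2 gives a, b and c at once. This case cannot occur when $J=\Phi$.

Otherwise use the selection of Proposition 3 outside $G$. On $G$ use $\pi$ for part a, and $f_0$ from Theorem 4 for parts b and c. The resulting stationary policy $R$ never leaves $G$ once it is there. It has $\phi(s,R)\ge g(s)-\varepsilon$ on $G$, with $\varepsilon=0$ in parts a and c. Since $r\ge0$, Fatou's lemma gives
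$$\phi(\beta,R)\ge\mathbf E_\beta^R[\phi(X_{\tau_G},R);\,\tau_G<\infty]\ge J-\varepsilon.\qquad\text{Q.E.D.}$$

### 3.3 *From Policies to Feasible Solutions*

For a policy $R$, let $m_t$ be the distribution of $(X_t,Y_t)$ when $X_1$ has distribution $\beta$. Put
$$x^T=\frac1T\sum_{t=1}^Tm_t,\qquad y^T=\sum_{t=1}^T\Big(1-\frac tT\Big)m_t.$$
The measures $y^T$ increase with $T$. Since $m_tp=\hat m_{t+1}$, summation by parts gives

$$\hat x^T+\hat y^T-y^Tp=\beta,\qquad\|\hat x^T-x^Tp\|\to0,\tag{11}$$

where the norm is total variation.

DEFINITION. The *retained reward* of $R$ is
$$\psi(R)=\inf_{B_k\uparrow E}\ \sup_k\ \liminf_{T\to\infty}\int_{B_k}r\,dx^T.$$

THEOREM 7. *Assume* (I). *For every policy $R$ there is a feasible solution with $J\ge\psi(R)$. The value of the program equals $\sup_R\psi(R)$.*

PROOF. We first establish a compactness property. It rests on the theorem of Komlós [16]: a sequence bounded in $L^1$ of a probability space has a subsequence all of whose further subsequences converge a.e. in Cesàro mean to one integrable function. Its application to kernels follows Balder [2].

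PROPOSITION 4. *Assume* (I). *Let $(x^T,y^T)$ be any sequence of pairs of finite nonnegative measures satisfying* (11). *Then there are measures $x,y_n,z_n$ satisfying* (1), (2) *and $z_n(E)\le1/n$, and sets $B_k\uparrow E$, such that*
$$x(r)\ge\sup_k\liminf_{T\to\infty}\int_{B_k}r\,dx^T.$$
*If the $y^T$ increase, the $y_n$ can be taken increasing.*

PROOF. By (11) each $x^T$ is a probability. Put $\lambda=\sum_T2^{-T}\hat x^T$, and write $x^T(ds,da)=\lambda(ds)\kappa^T(da\mid s)$, where $\kappa^T(\cdot\mid s)$ is a finite measure on $A(s)$.

Embed $A$ in a compact metric space $\bar A$. Apply the theorem of Komlós to the functions $s\mapsto\int e\,d\kappa^T(\cdot\mid s)$, with $e$ in a countable dense subset of $C(\bar A)$ containing $1$, and diagonalize. Denote the Cesàro means along the resulting subsequence by $\kappa_n$, $x_n$ and $y_n$. They again satisfy (11), and the $y_n$ increase if the $y^T$ do.

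For $\lambda$-a.e. $s$, the measures $\kappa_n(\cdot\mid s)$ converge weakly to a finite measure $\kappa(\cdot\mid s)$; put $\kappa=0$ on the exceptional set. Since $A(s)$ is compact, the limit is concentrated on $A(s)$ and the convergence is weak on $A(s)$. Define $x(ds,da)=\lambda(ds)\kappa(da\mid s)$. Let $\rho_n(s)$ and $\rho(s)$ be the total masses of $\kappa_n(\cdot\mid s)$ and $\kappa(\cdot\mid s)$. By Egorov's theorem there are sets $B_k\uparrow E$ on each of which $\rho_n\to\rho$ uniformly outside a $\lambda$-null set.

For $B\subset B_k$, assumption (I), Fatou's lemma and (11) give
$$xp(B)\le\liminf_nx_np(B)=\lim_n\hat x_n(B)=\hat x(B).$$
Hence $xp\le\hat x$. These measures have the same finite mass, so (1) holds.

Upper semicontinuity gives $\limsup_n\int r\,d\kappa_n\le\int r\,d\kappa$ a.e. On $B_k$ the integrals on the left are eventually bounded by the integrable function $\rho+1$. Therefore
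$$x(r)\ge\limsup_n\int_{B_k}r\,dx_n\ge\liminf_T\int_{B_k}r\,dx^T.$$

Finally, put $z_n=(\rho-\rho_n)^+\lambda$. Then
$$\hat x+\hat y_n-y_np=\beta+\hat x-\hat x_n\le\beta+z_n,$$
and $z_n(E)\to0$ by dominated convergence. Along a subsequence we obtain $z_n(E)\le1/n$. This proves the proposition.

Applied to the frequencies of $R$, with $\zeta=0$, Proposition 4 gives the first assertion of Theorem 7. For the second, it suffices to show that any triple $(x,y,z)$ satisfying (1) and (2) admits a policy with $\psi(R)\ge x(r)-z(E)$. We use a policy with two phases, of the kind known for finite models [5].

Let $\pi$ and $\sigma$ be the kernels of $x$ and $y$, and let $Q$ be the transition kernel of $\sigma$. Write
$$\theta=\beta+z+yp=\mu+\hat y+\xi,\qquad\xi\ge0.$$
On arrival in a state during the first phase, the policy does one of three things:

- with probability $q=d\hat y/d\theta$, it uses $\sigma$ and remains in the first phase;
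- with probability $d\mu/d\theta$, it switches permanently to $\pi^\infty$;
- with probability $d\xi/d\theta$, it switches permanently to some fixed policy.

Start this policy from the finite measure $\beta+z$. The occupation measure $\theta'$ of arrivals in the first phase is the smallest solution of $\theta'=\beta+z+(q\theta')Q$. Since $\theta$ is a solution, $\theta'\le\theta$. Comparison of total masses gives $\theta'(1-q)=(\beta+z)(E)=\theta(1-q)$. Thus $\theta'=\theta$ on $\{q<1\}$, and the state at a switch to $\pi^\infty$ is distributed according to $\mu$.

Starting from $\beta$ alone, the corresponding measure $\mu'$ therefore satisfies $\mu'\le\mu$ and $(\mu-\mu')(E)\le z(E)$. For any $B\subset E$, Theorem 2 and Fatou's lemma give
$$\liminf_T\int_Br\,dx^T\ge\mu'\big((r_\pi1_B)^*\big)\ge\mu\big((r_\pi1_B)^*\big)-z(E)=\int_Br\,dx-z(E).$$
Letting $B\uparrow E$ gives $\psi(R)\ge x(r)-z(E)$. Q.E.D.

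THEOREM 8. *Assume* (I) *and* (II).

a. *The value of the program is $\Phi$.*

b. *The program has an optimal solution if and only if an average optimal policy exists.*

c. *Every optimal solution yields, through Theorem 6, a stationary average optimal policy. Under* (III) *it yields a pure and stationary one.*

PROOF. By (II) and Fatou's lemma, every policy satisfies
$$\psi(R)=\liminf_Tx^T(r)\ge\phi(\beta,R).$$
So by Theorem 7, for each policy there is a feasible solution with $J\ge\phi(\beta,R)$. By Theorem 6, for each feasible solution there is a stationary policy with average reward at least $J$, and under (III) it can be taken pure. These two facts give all three assertions. Q.E.D.

As in [13], a pair $(\tilde\phi,\tilde u)$ is *superharmonic* if $\tilde\phi\ge p\tilde\phi$ and $\tilde\phi+\tilde u\ge r+p\tilde u$ on $K$.

THEOREM 9. *Under* (I) *and* (II\*), *$\Phi$ is the infimum of $\beta(\tilde\phi)$ over all bounded superharmonic pairs.*

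PROOF. For any such pair, the expected $T$-step reward from $s$ is at most $T\tilde\phi(s)+2\sup|\tilde u|$. Hence $\Phi\le\beta(\tilde\phi)$.

Under (I), for bounded $v$ the maxima of $pv$ and $r+pv$ over $A(s)$ are Borel and are attained by Borel selections [12, Appendix D]. Let $v_0=0$ and $v_{t+1}=\max_a(r+pv_t)$. Summing these relations shows that $\tilde u_T=T^{-1}\sum_{t=0}^{T-1}v_t$ satisfies
$$v_T/T+\tilde u_T\ge r+p\tilde u_T.$$
Let $\tilde\phi_T$ be the increasing limit of $w_0=v_T/T$ and $w_{j+1}=\max(w_0,\max_apw_j)$. Then $(\tilde\phi_T,\tilde u_T)$ is bounded and superharmonic.

Choose $j$ with $\beta(w_j)\ge\beta(\tilde\phi_T)-1/T$. Backward induction provides a policy and a bounded stopping time $\tau$ with $\mathbf E_\beta v_T(X_\tau)/T=\beta(w_j)$. From time $\tau$, follow an optimal $T$-step policy. Form $x^T$ and $y^T$ from these $T$ steps as at the beginning of this section, and add to $y^T$ the expected state-action occupation before $\tau$.

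Then (11) holds and $x^T(r)\ge\beta(\tilde\phi_T)-1/T$. Moreover, for every $B$,
$$\int_{E\setminus B}r\,dx^T\le1/T+\sup_Kp(\bar r1_{E\setminus B}).$$
Proposition 4 and (II\*) now give triples $(x,y_n,z_n)$ with $x(r)\ge\liminf_T\beta(\tilde\phi_T)$ and $z_n(E)\to0$. Theorem 6, applied to each triple, gives $\Phi\ge x(r)-z_n(E)$. Q.E.D.

REMARKS. 1. The classical program cannot replace ours in Theorem 8. Let $E=\{0,1,\dots\}$, with one action in each state. From $i$ the process moves to $i+1$ with probability $(i+1)^2/(i+2)^2$, and otherwise to $0$. Let $r=1_{\{0\}}$ and $\beta_i=2^{-i-1}$. Assumptions (I), (II\*) and (III) hold. The solutions of (1) are $x_i=c(i+1)^{-2}$, and $\Phi>0$.

If $x+y-yp\le\beta$ with $y$ finite, summation over $i\ge n\ge1$ gives
$$\sum_{i\ge n}x_i\le2^{-n}+y_{n-1}.$$
The right side is summable in $n$, which forces $c=0$. Thus the classical program is infeasible, and its version with an inequality has value zero. By Theorem 8, our program attains $\Phi$.

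2. In [13] the action may be chosen freely among those with a positive variable. This freedom cannot be kept in Theorem 6. On $E=\{0,1,\dots\}$, let "up" lead from $i$ to $i+1$ with reward $0$, and let "down" lead from $i\ge1$ to $i-1$ with reward $1$. Then $\Phi=1/2$. Take
$$x(i,\text{up})=x(i+1,\text{down})=2^{-i-2},\qquad\beta=\hat x,\qquad y=0.$$
This solution of the classical program has objective $1/2$, so it is optimal. It is extreme, because $y=0$ forces $\hat x=\beta$, and then (1) determines $x$ recursively. Every action has a positive $x$-variable, yet always going up earns nothing.

3. Neither (I) nor (II) can simply be omitted from Theorem 8. For the motion $i\to i+1$ with $r=1$, (1) forces $x=0$, whereas $\Phi=1$. As for (I), start in a state with reward $1$ in which action $a\in(0,1]$ leads with probability $a$ to an absorbing state with reward $0$, and otherwise leaves the state unchanged. Then $\Phi=1$, but every stationary policy earns $0$. By Theorem 6 the program has value $0$.
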